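# Limits of Minimum-Variance Recursive State Estimation for 2-D Systems: When Finite-Memory Plants Meet Energy Harvesting Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper examines how far the boundedness and monotonicity results of Chen and Wang for two-dimensional filtering with energy harvesting can be strengthened. The filter chooses each gain to minimize the error covariance at the current site. The plants constructed here are shift-invariant and have finite memory and identity noise covariances, so discarding all measurements gives a bounded error. Nevertheless, if the state matrices have norms at most $a_1,a_2$ with $a_1+a_2>1$, the error variance on the $\tau$-th antidiagonal can grow at least like $\lambda^{2\tau}$ for any $\lambda<a_1+a_2$. This holds for every battery capacity, given a positive lower bound on the harvesting probability, and matches the exponent of the known upper bound. For a unit battery, the sets of activation probabilities at which a rational finite-memory plant has bounded error are then characterized. They are exactly the effective $F_\sigma$ sets that contain a neighborhood of zero. In particular, boundedness is undecidable, even for a sensor that always transmits. Finally, a three-state example is solved whose error is bounded if and only if the activation probability does not exceed an explicit threshold.

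**Index Terms**—Two-dimensional system, energy harvesting constraint, minimum-variance recursive filter, covariance lower bound, undecidability.

## I. Introduction

Two-dimensional (2-D) systems describe signals that evolve along two independent indices, and the Fornasini–Marchesini model [2] is one of their standard representations. A widely used estimator for this model is the Kalman-type recursion of [3]. It predicts the state from two neighboring estimates and corrects the prediction with the local measurement. The gain minimizes the local error covariance or a bound on it. Versions have been developed for degraded measurements [4], sensor failures [5] and observation delays [1], [6]. The unrestricted optimal filter does not have this form [7], so some loss of accuracy is expected.

Chen and Wang [1] studied the recursion with energy harvesting sensors. Assuming, among other things, that the second moment of the state is bounded, they obtained an upper bound on the error covariance that grows exponentially with the horizon unless the state matrices are small [1, Theorem 3]. They also showed that the error at a site does not increase with the activation probability at that site [1, Theorem 4]. That proof holds the prediction covariance fixed. Monotonicity of a minimized covariance bound is studied in [5].

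One-dimensional theory suggests that both results are far from the truth. With independent activations, the corresponding 1-D recursion is the best linear estimator [8], and its error never exceeds the second moment of the state. When the activations are known to the estimator, boundedness is governed by a critical arrival probability, above which the expected error stays bounded [9]. One would therefore hope for a uniform bound in place of the exponential one, and for a threshold theorem in place of one-site monotonicity.

Both hopes fail. In a 2-D plant, a signal can reach a site along two routes and cancel there. A measurement on one route improves the estimate on that route only, so the estimation errors no longer cancel. Divergence on a stable model has been proved for ensemble Kalman filters by another mechanism [10], and boundedness is known to be undecidable for switched linear systems [11]. In the present setting the plant is linear and shift-invariant, and the gains come from exact covariances. To our knowledge, no divergence theorem for this filter on a stable plant has been published.

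Three questions are addressed: 1) How fast can the error grow when the state is bounded? 2) Which sets of activation probabilities can give a bounded error? 3) Can boundedness be tested from the system matrices? *The contributions are the following. 1) The exponent of the bound in [1] is shown to be sharp on finite-memory plants with a scalar output, for every battery capacity and any fixed positive lower bound on the harvesting probability (Theorem 2). 2) For a unit battery, the gains are shown to reproduce exactly a broad class of polynomial 2-D recursions (Theorem 1). 3) For a unit battery and rational finite-memory plants, all possible boundedness sets are determined (Theorem 3), and deciding boundedness is shown to be $\Sigma^0_2$-complete (Corollary 1).*

Section II specifies the plant, the sensor and the filter. Section III constructs plants with prescribed gains. Section IV treats growth and the dependence on the activation probability. Section V solves a three-state example, which can be read directly after Lemma 1, and Section VI concludes.

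*Notations:* Sites are written $z=(i,j)$, with $|z|=i+j$, $e_1=(1,0)$ and $e_2=(0,1)$. An antidiagonal is a set on which $|z|$ is constant. We put $\mathbb N=\{0,1,\dots\}$ and $\Omega=\{(i,j):i,j\ge1\}$, and $\chi$ is the indicator of $\Omega$. The axes are $\mathbb N^2\setminus\Omega$. Expectation is denoted by $\mathcal E\{\cdot\}$, and $\|\cdot\|$ is the Euclidean or spectral norm. A tilde denotes an estimation error.

## II. Problem Formulation

### A. System setup

A plant is a triple $(A_1,A_2,C)$ of constant matrices. Its state $x(z)\in\mathbb R^n$ satisfies

$$
x(z)=A_1x(z-e_2)+A_2x(z-e_1)+\eta(z),\qquad z\in\Omega, \tag{1}
$$

with $x(z)=\eta(z)$ on the axes. Its output is $Cx(z)+v(z)$.

**Assumption 1.** All $\eta(z)$ and $v(z)$ are independent standard Gaussian vectors, independent of the harvested energy.

The plant is *rational* if its matrices are rational. It has *finite memory* if some power of $s_1A_1+s_2A_2$ vanishes identically in $s_1,s_2$. Equivalently, its impulse response has finite support. In that case $X(z)=\mathcal E\{x(z)x^{\mathrm T}(z)\}$ is uniformly bounded.

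**Remark 1.** This is the model of [1] with one undelayed channel, no stochastic nonlinearities, $B_1=[I\ \ 0]$, $B_2=[0\ \ I]$, $Q=I/2$ and $R=I$. Every finite-memory plant satisfies Assumptions 1–4 of [1], with constants independent of the horizon and positive lower bounds on the noise covariances. Delayed channels with zero output matrices can be added without changing anything below.

### B. Energy harvesting constraints

The harvests $\varsigma(z)\in\mathbb N$ are i.i.d., and $p=\mathrm{Prob}\{\varsigma(z)=0\}$. The energy level $\varpi(z)\in\{0,\dots,M\}$, where $M\ge1$, is prescribed on the axes. As in [1], for $z\in\Omega$,

$$
\varpi(z)=\min\Big\{M,\ \sum_{\iota=1}^2\big[\max\{\varpi(z-e_\iota)-1,0\}+\varsigma(z-e_\iota)\big]\Big\}. \tag{2}
$$

Let $\gamma(z)=\mathbf 1_{\{\varpi(z)>0\}}$. The filter receives $\bar y(z)=\gamma(z)(Cx(z)+v(z))$. By (2), the activation probability satisfies

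$$
\varrho(z)=\mathcal E\{\gamma(z)\}\ge1-p^2. \tag{3}
$$

For a *unit battery* ($M=1$), $\gamma(z)$ is the indicator of $\varsigma(z-e_1)+\varsigma(z-e_2)>0$. Then $\varrho(z)=\varrho=1-p^2$ is constant and determines the law of $\gamma$. Moreover, $\gamma(z)$ and $\gamma(w)$ are independent unless $z-w\in\{0,\pm(1,-1)\}$.

### C. Filter description

The filter of [1] starts from $\hat x_u=0$ on the axes and computes

$$
\begin{aligned}
\hat x_p(z)&=A_1\hat x_u(z-e_2)+A_2\hat x_u(z-e_1),\\
\hat x_u(z)&=\hat x_p(z)+K(z)\big[\bar y(z)-\varrho(z)C\hat x_p(z)\big].
\end{aligned} \tag{4}
$$

Let $\Xi_p(z)$ and $\Xi_u(z)$ be the covariances of $\tilde x_p=x-\hat x_p$ and $\tilde x_u=x-\hat x_u$. Throughout, $K(z)$ is the deterministic matrix that minimizes $\operatorname{tr}\Xi_u(z)$, given the gains on earlier antidiagonals. If $\varrho(z)=0$, we take $K(z)=0$.

For a unit battery, the *boundedness set* of a plant is

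$$
\mathcal B=\Big\{\varrho\in[0,1]:\ \sup_z\operatorname{tr}\Xi_u(z)<\infty\Big\}.
$$

**Remark 2.** The filter is given the exact activation probability, whereas [1] approximates it. None of the effects below comes from a model mismatch.

## III. The Main Results

### A. Equivalent measurement noise

Suppose that $p<1$, and define at each site of $\Omega$

$$
\xi=\frac{(\gamma-\varrho)Cx+\gamma v}{\varrho},\qquad \nu=C\tilde x_p+\xi,\qquad \bar K=\varrho K.
$$

We call $\nu$ the innovation and $\bar K$ the normalized gain.

**Lemma 1.** The errors satisfy

$$
\tilde x_p(z)=A_1\tilde x_u(z-e_2)+A_2\tilde x_u(z-e_1)+\eta(z),\qquad \tilde x_u(z)=\tilde x_p(z)-\bar K(z)\nu(z). \tag{5}
$$

The field $\xi$ has mean zero, is uncorrelated with $\eta$, and satisfies

$$
\mathcal E\{\xi(z)\xi^{\mathrm T}(w)\}=\frac{\operatorname{Cov}(\gamma(z),\gamma(w))}{\varrho(z)\varrho(w)}\,C\,\mathcal E\{x(z)x^{\mathrm T}(w)\}\,C^{\mathrm T}+\frac{\mathbf 1_{\{z=w\}}}{\varrho(z)}I. \tag{6}
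$$

The minimizing gain is unique and equals $\bar K=\mathcal E\{\tilde x_p\nu^{\mathrm T}\}\,\mathcal E\{\nu\nu^{\mathrm T}\}^{-1}$.

*Proof.* The bracket in (4) equals $\varrho\nu$, which gives (5). The moment formulas follow from the mutual independence of $\gamma$, $\eta$ and $v$. The term $\gamma(z)v(z)/\varrho(z)$ is uncorrelated with the rest of $\nu(z)$, so $\mathcal E\{\nu\nu^{\mathrm T}\}\ge I/\varrho$. The last assertion is then the least-squares formula. ∎

**Remark 3.** For a unit battery, (6) shows that $\xi(z)$ is uncorrelated with $\tilde x_p(z)$. The same will hold for every battery in the plant of Theorem 2. In these cases

$$
K=\varrho\,\Xi_pC^{\mathrm T}\big[\varrho^2C\Xi_pC^{\mathrm T}+\varrho(1-\varrho)CXC^{\mathrm T}+\varrho I\big]^{-1}.
$$

This is the gain of [1, Theorem 1], except that the last term is printed there with $\varrho^2$. The exact minimizer has $\mathcal E\{\gamma^2\}=\varrho$. The two formulas agree at $\varrho=1$.

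### B. Plant construction

The plants of this section are assembled from four kinds of parts. The wiring is repeated at every site and so defines constant matrices. As in (1), every scalar component receives its own unit noise. An integer $G\ge1$ is left as a parameter.

*Lines.* A line is a finite chain of scalar components. Each equals its predecessor at a fixed neighboring site, $z-e_1$ or $z-e_2$, plus noise. A line thus carries a value along a lattice path.

*Hubs.* There are hubs $h=0,\dots,H$. Hub $h$ consists of a vector $t_h$ and a scalar $m_h$. Its copy at site $z$ is written $(h,z)$.

*Links.* A link $\ell$ goes from a hub $h(\ell)$ to another hub. It has two *arms*, a rational matrix $T_\ell$ and a rational vector $c_\ell$, with

$$
T_\ell c_\ell=0. \tag{7}
$$

Number the arms of all links by $a=1,\dots,J$, and put $L=2J$ and $\pi_a=(2a,L-2a)$. Each link has a displacement $\delta_\ell\in\{(L,L),(L+1,L),(L,L+1)\}$.

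Arm $a$, leaving $(h,z)$, follows a fixed increasing lattice path that begins with the step $e_1$, passes through $z+\pi_a$, and ends at $z+\delta_\ell$. Its *$t$-lines* carry the coordinates of $t_h(z)$ to the last site before $z+\delta_\ell$. Its *$m$-line* carries $m_h(z)$ to the *station* $z+\pi_a$, where it ends and is read by one row of $C$.

The output $o_\ell$ of the link is the difference between the final values of the $t$-lines of its two arms. The receiving hub adds $GT_\ell o_\ell$ to its vector $t$ and $c_\ell^{\mathrm T}o_\ell$ to its scalar $m$.

*Probes.* A probe is a line whose first component is pure noise. That component may or may not be read by a row of $C$. One step after the end of the probe, hub $0$ adds its final value to $m_0$. It also adds this value, multiplied by $G$ times a fixed rational vector, to $t_0$.

The hubs have no other inputs, and $C$ has no other rows.

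### C. Calculation of the estimation gains

**Lemma 2.** Let $M=1$ and $\varrho\in(0,1]$, and fix the hubs and links. Let $b_0(z)$ be a finite linear combination, with rational vector coefficients, of the functions

$$
1,\qquad \chi(z-\delta),\qquad \varrho\,\chi(z-\delta)\qquad(\delta\in\mathbb N^2\setminus\{0\}). \tag{8}
$$

Put $b_h=0$ for $h\ne0$. Probes and a constant $B\ge1$ can be computed, independently of $G$ and $\varrho$, so that the plant has finite memory and the following statements hold.

1) At each station of an arm leaving $(h,z)$, the normalized gain from the measured component to the $t$-lines of that arm is $Gk_h(z)$. Here $k_h(z)=0$ for $z\notin\Omega$, and for $z\in\Omega$

$$
k_h(z)=\frac{b_h(z)+G^2\sum_{\ell}\kappa_\ell\,(c_\ell^{\mathrm T}k_\ell)\,T_\ell k_\ell}{\omega_h(z)+G^2\sum_{\ell}\kappa_\ell\,(c_\ell^{\mathrm T}k_\ell)^2}. \tag{9}
$$

The sums run over the links entering $h$, with $k_\ell=k_{h(\ell)}(z-\delta_\ell)$ and $\kappa_\ell=\kappa_{h(\ell)}(z-\delta_\ell)$. The scalars $\omega_h(z)$ and $\kappa_h(z)$ lie in $[1,B/\varrho]$.

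2) One has $\operatorname{tr}\Xi_u(z)\ge\|k_h(z)\|^2$ on $\Omega$. If all the fields $k_h$ are bounded, then so is $\Xi_u$.

*Proof.* **Step 1: The states.** The two arms of a link have the same displacement, so $t_h$ cancels in $o_\ell$. An impulse in a line therefore reaches at most one hub, and an impulse in a hub reaches no further hub. Hence the plant has finite memory.

The boundary does not disturb this cancellation. If $z+e_1\in\Omega$, all lines leaving $(h,z)$ lie in $\Omega$. Otherwise each is cut off from the hub by the axes and carries only its own noises. In both cases $o_\ell$ is a signed sum of noises of its own $t$-lines. Its covariance is $\tau_\ell I$, with $\tau_\ell\le4L$ depending on the site. Consequently $\operatorname{Var}m_h(z)\le\bar V$, where $\bar V$ is $1+4L\sum_\ell\|c_\ell\|^2$ plus the total length of the probes.

**Step 2: The equivalent noises.** By Step 1, two distinct measured state variables can be correlated in only two cases. They may belong to stations of the same $(h,z)$, and then their sites differ by a nonzero multiple of $(2,-2)$. Or one may belong to a probe and the other to a station of the hub fed by that probe, and then they lie on different antidiagonals. In both cases the two activations are independent. By Lemma 1, all scalar coordinates of $\eta$ and $\xi$ are therefore pairwise uncorrelated.

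**Step 3: The structure of the gains.** The *own variables* of a copy of an arm or probe are the noises $\eta$ of its components and the noise $\xi$ of its measurement, if any. The *cell* of $(h,z)$ consists of the noises of that hub and the own variables of all arms and probes ending there. Distinct cells are disjoint.

We prove two claims by induction on the antidiagonal. First, each measurement updates only the measured component and, at a station, the $t$-lines of the same arm. Second, the latter gain is the same vector $Gk_h(z)$ for all arms leaving $(h,z)$, and it vanishes if $z\notin\Omega$.

Assume the claims before the antidiagonal of $w$. For $z\in\Omega$, the innovation at a station of $(h,z)$ is $\tilde m_h(z)+\zeta$, where $\zeta$ is the sum of $\xi$ and the $L$ noises of the $m$-line. Both arms of a link use the same gain, so $\tilde t_h(z)$ and $\tilde m_h(z)$ cancel in their difference. Thus

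$$
\tilde o_\ell=o_\ell-Gk_h(z)(\zeta'-\zeta''), \tag{10}
$$

where $\zeta',\zeta''$ belong to the two arms. For $z\notin\Omega$, we have $\tilde o_\ell=o_\ell$.

It follows that the prediction error of a hub at $w$ involves only its cell. That of an arm component involves only the arm's own variables and the cell of its source. That of a probe component involves only the probe's own variables. The same descriptions apply to the innovations at $w$.

These source cells belong to antidiagonals before $|w|$, and the hub cells belong to $|w|$. The own variables of lines present at $w$ belong to cells after $|w|$. Furthermore, distinct arms with the same source occupy distinct sites on the antidiagonal of their stations. Hence the coordinates of $\nu(w)$ are pairwise uncorrelated, and each is correlated only with the prediction errors of its own arm or probe. Lemma 1 gives the first claim.

For $z\in\Omega$, it also gives

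$$
Gk_h(z)=\frac{\operatorname{Cov}(\tilde t_h(z),\tilde m_h(z))}{\operatorname{Var}\tilde m_h(z)+L+r_h(z)},\qquad r_h(z)=\frac{(1-\varrho)(\operatorname{Var}m_h(z)+L)+1}{\varrho}, \tag{11}
$$

which does not depend on the arm. For $z\notin\Omega$, the $t$-lines and the $m$-line carry independent variables, so the gain is zero. This completes the induction.

**Step 4: The recursion.** Put $\kappa_h(z)=2(L+r_h(z))$ on $\Omega$, and $\kappa_h(z)=1$ elsewhere. By (10), an incoming link has output error covariance

$$
\tau_\ell I+G^2\kappa_\ell k_\ell k_\ell^{\mathrm T}.
$$

Distinct inputs of a hub have uncorrelated errors. By (7), the term $\tau_\ell I$ contributes nothing to the numerator of (11).

Substitution gives (9), with $b_0(z)$ equal to the sum, over the probes, of the fixed vector times the final error variance. The scalar $\omega_h(z)$ equals $1+\sum_\ell\tau_\ell\|c_\ell\|^2+L+r_h(z)$, plus the probe error variances if $h=0$. We may therefore take $B=4(\bar V+L+1)$.

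Consider a probe feeding $(0,z)$ whose components lie, in order, at $z-\delta^1,\dots,z-\delta^q$. If it is not measured, its final error variance is

$$
1+\sum_{s=2}^q\chi(z-\delta^s).
$$

If it is measured, this is reduced by $\tfrac12\varrho\,\chi(z-\delta^1)$, because the innovation has variance $2/\varrho$.

A probe of length one gives the function $1$. Prefixing one component to an unmeasured probe that starts at $z-\delta$ increases the variance by $\chi(z-\delta)$. Comparing a measured and an unmeasured probe gives $\tfrac12\varrho\,\chi(z-\delta)$. Thus every combination of the functions (8) can be obtained.

**Step 5: The covariances.** Hub components are not updated. The denominator in (11) is at least $\max\{1,\operatorname{Var}\tilde m_h(z)\}$. The Cauchy–Schwarz inequality therefore gives $\mathcal E\{\|\tilde t_h(z)\|^2\}\ge G^2\|k_h(z)\|^2$.

If all $k_h$ are bounded, then (10) bounds the hub errors. Along a line, each step adds one to the error variance, and an update does not increase it. Hence all error variances are bounded. ∎

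### D. Realization of polynomial recursions

Let $F:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$, and let $s^0,s^1\in\mathbb Q^d$. Define $s(a,b)=0$ outside $\mathbb N^2$, and on $\mathbb N^2$ define

$$
s(0,0)=s^0+\varrho s^1,\qquad s(a,b)=F\big(s(a-1,b),s(a,b-1)\big)\quad\text{for }(a,b)\ne(0,0). \tag{12}
$$

**Assumption 2.** The map $F(s',s'')$ is polynomial with rational coefficients, and $F(0,0)=0$. It has total degree at most one in the two last coordinates $s'_d,s''_d$. For every $\varrho\in[0,1]$, the first $d-1$ coordinates of the solution of (12) remain in $[-1,1]$.

**Theorem 1.** Let Assumption 2 hold, let $M=1$, and let $\varrho_0\in(0,1]$ be rational. One can compute a rational finite-memory plant, an integer $D$ and a number $\mu>0$ with the following properties, where

$$
z_{ab}=(2,2)+a(D+1,D)+b(D,D+1),\qquad a,b\in\mathbb N.
$$

1) For $\varrho\in(0,1]$, each coordinate of $s(a,b)$ is the ratio of two fixed entries of the gain $K$ at a fixed offset from $z_{ab}$.

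2) For $\varrho\in(0,1]$, if $s$ is bounded, then $\Xi_u$ is bounded.

3) For $\varrho\in[\varrho_0,1]$, one has $\operatorname{tr}\Xi_u(z_{ab})\ge\mu^2\|s(a,b)\|^2$.

*Proof.* **Step 1: The links.** Choose $H\ge2$ with $2^{H-2}\ge\deg F$. For $2\le h\le H$, let $\phi_h(s',s'')$ list all monomials, including $1$, that have degree at most $2^{h-2}$ in each of $s',s''$ and total degree at most one in $s'_d,s''_d$. The gains will have the forms

$$
k_0=\lambda_0\,(1,1,f),\qquad k_1=\big(\alpha\,(1,s'),\ \beta\,(1,s'')\big),\qquad k_h=\lambda_h\,(\phi_h,\phi_h)\quad(h\ge2), \tag{13}
$$

with $f\in\mathbb R^d$ and nonnegative scalars $\lambda_h,\alpha,\beta$. The links are as follows.

- Two links go from hub $0$ to hub $1$, with displacements $(L+1,L)$ and $(L,L+1)$. In each, $c_\ell$ selects the first coordinate. The matrix $T_\ell$ copies the remaining coordinates into the first or the second block, respectively.
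- For $1\le h<H$, one link goes from hub $h$ to hub $h+1$ for each entry of $\phi_{h+1}$. Apart from the scalars, that entry is a product of one entry from each block of $k_h$. At least one factor is free of $s'_d,s''_d$, and $c_\ell$ selects such a factor. The matrix $T_\ell$ copies the other factor into both positions of the product.
- One link goes from hub $H$ to hub $0$. Its $c_\ell$ selects the entry $1$ of the second block, and $T_\ell$ maps the first block $\phi_H$ linearly to $(1,1,F)$.

Links of the last two kinds have displacement $(L,L)$. No $T_\ell$ reads the coordinate selected by $c_\ell$, so (7) holds. With $D=(H+1)L$, the two round trips from hub $0$ have displacements $\Delta'=(D+1,D)$ and $\Delta''=(D,D+1)$.

**Step 2: The initial data.** Let $\Omega'=\Omega+(D+1,D+1)$. This is the set of $z$ for which both $z-\Delta'$ and $z-\Delta''$ lie in $\Omega$. Take

$$
b_0(z)=\mathbf 1_{\{z\notin\Omega'\}}(1,1,0)+\mathbf 1_{\{z=(2,2)\}}(0,0,s^0+\varrho s^1).
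$$

Lemma 2 allows this choice, since

$$
\mathbf 1_{\{z=(2,2)\}}=\chi(z-(1,1))-\chi(z-(2,1))-\chi(z-(1,2))+\chi(z-(2,2)).
$$

Put $f(z_{ab})=s(a,b)$, and $f=0$ at all other sites. The point $z_{00}$ is outside $\Omega'$, and all other $z_{ab}$ are inside. Since $F(0,0)=0$, we have $f(z)=F(f(z-\Delta'),f(z-\Delta''))$ on $\Omega'$.

**Step 3: The induction.** We show by induction on $|z|$ that $k_0(z)=\lambda_0(z)(1,1,f(z))$ on $\Omega$, with $0<\lambda_0(z)\le1$. Set $\lambda_0=0$ outside $\Omega$.

Follow the round trip that ends at $z$. Write $\lambda',\lambda''$ for the values of $\lambda_0$ at $z-\Delta',z-\Delta''$, and $s',s''$ for the values of $f$ there. Suppressing the arguments of $\omega$ and $\kappa$, formula (9) gives the form (13) at hub $1$, with

$$
\alpha=\frac{G^2\kappa'\lambda'^2}{\omega+G^2\kappa'\lambda'^2+G^2\kappa''\lambda''^2} \tag{14}
$$

and the symmetric expression for $\beta$.

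All links from hub $h$ to hub $h+1$ have the same source, and hence the same $\kappa$. If the two blocks of $k_h$ have scalars $\alpha,\beta$, which coincide for $h\ge2$, then (9) gives (13) with

$$
\lambda_{h+1}=\frac{G^2\kappa\,\alpha\beta}{\omega+G^2\kappa\,\Sigma},\qquad \min\{\alpha,\beta\}^2\le\Sigma\le J\max\{\alpha,\beta\}^2. \tag{15}
$$

Here $\Sigma=\sum_\ell(c_\ell^{\mathrm T}k_\ell)^2$. Its lower bound comes from the product $1\cdot1$, and its upper bound from Assumption 2.

If $z\in\Omega'$, all these scalars are positive and $b_0(z)=0$. The last link gives the asserted form of $k_0(z)$, with

$$
\lambda_0(z)=\frac{G^2\kappa\lambda_H^2}{\omega+G^2\kappa\lambda_H^2}. \tag{16}
$$

If $z\in\Omega\setminus\Omega'$, then an intermediate hub lies outside $\Omega$ or $\lambda'\lambda''=0$. In either case $\lambda_H=0$. Thus $k_0(z)=b_0(z)/\omega_0(z)$, which has the asserted form with $\lambda_0=1/\omega_0$. Reading the gain at any station of hub $0$ proves 1).

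For fixed $\varrho>0$, the scalars in (14) are at most one, and (15) gives $\lambda_{h+1}\le G^2(B/\varrho)\alpha\beta$. All scalars in (13) are therefore bounded. Lemma 2 now gives 2).

**Step 4: The choice of $G$.** Let $\varrho\ge\varrho_0$, $\Lambda=B/\varrho_0$ and $\mu=1/(2\Lambda)$. We show by induction that $\lambda_0\ge\mu$ on $\Omega$. On $\Omega\setminus\Omega'$ this follows from $\omega_0\le\Lambda$.

If $\lambda',\lambda''\in[\mu,1]$, then (14) gives $\alpha,\beta\in[W_1^{-1},W_1]$ with $W_1=3\Lambda/\mu^2$. Repeated use of (15) gives $\lambda_h\in[W_h^{-1},W_h]$, where

$$
W_{h+1}=W_h^2(\Lambda+JW_h^2).
$$

These constants do not depend on $G$. Choose $G$ with $G^2\ge\Lambda W_H^2$. Then (16) gives $\lambda_0(z)\ge1/2\ge\mu$. Part 2) of Lemma 2 yields 3). ∎

## IV. Performance Analysis

### A. Sharpness of the exponential covariance bound

Put $E_\tau=\max_{|z|=\tau}\operatorname{tr}\Xi_u(z)$.

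**Theorem 2.** Let $a_1,a_2>0$.

1) Every plant with $\|A_1\|\le a_1$ and $\|A_2\|\le a_2$ satisfies

$$
E_\tau\le n\Big(\sum_{r=0}^{\tau}(a_1+a_2)^r\Big)^2.
$$

2) Let $1<\lambda<a_1+a_2$ and $\varrho_0\in(0,1]$. There are a finite-memory plant with $\|A_1\|\le a_1$, $\|A_2\|\le a_2$ and a scalar output, and a constant $c>0$, such that

$$
E_\tau\ge c\,\lambda^{2\tau}\qquad\text{for all }\tau\ge0.
$$

This holds for every capacity $M\ge1$, all initial energy levels, and every harvest distribution with $1-p^2\ge\varrho_0$.

*Proof.* The zero gain is admissible, so $\operatorname{tr}\Xi_u\le\operatorname{tr}\Xi_p$. The triangle inequality gives $\sqrt{E_\tau}\le(a_1+a_2)\sqrt{E_{\tau-1}}+\sqrt n$, which proves 1). The proof of 2) has four steps.

**Step 1: The plant.** Write $(S_1f)(z)=a_1f(z-e_2)$ and $(S_2f)(z)=a_2f(z-e_1)$. Let $L$ now be a large even integer, and put $N=L+3$. With the unit noise of each component omitted, the state equations are

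$$
\begin{aligned}
&P_l=S_1P_{l-1}+S_2Q_{l-1},\qquad Q_l=S_1Q_{l-1}+S_2P_{l-1}\qquad(1\le l\le L),\\
&U_1=\tfrac12S_2P_L,\qquad V_1=\tfrac12S_2P_L,\qquad Y_1=\tfrac12S_2P_L,\\
&U_2=S_1U_1,\qquad V_2=S_2V_1,\qquad Y_2=S_1Y_1,\\
&P_0=S_1V_2-S_2U_2,\qquad Q_0=0.
\end{aligned} \tag{17}
$$

The sensor reads $Y_2$. The columns of $A_\iota$ have disjoint supports and norms at most $a_\iota$, so $\|A_\iota\|\le a_\iota$.

Both routes from $P_L(z)$ to $P_0(z+(2,1))$ begin with the step $e_1$. They are either both cut by the axes or both present, and in the latter case they cancel. Hence the plant has finite memory. More precisely, $P_L(z)$ involves only noises of the components $P,Q,U,V$ on the $N$ antidiagonals ending at $|z|$.

**Step 2: Decoupling.** Give $P_l,Q_l$ the level $l$, give $U_1,V_1,Y_1$ the level $L+1$, and give $U_2,V_2,Y_2$ the level $L+2$. Let $\epsilon=0$ for $V_2$ and all $P_l$, and let $\epsilon=1$ for the other components. The *class* of a component of level $l$ at $(i,j)$ is

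$$
\big((i+j-l)\bmod N,\ \ (i+\epsilon)\bmod 2\big).
$$

Every equation in (17) connects variables of one class. Assign to each noise $\eta$ the class of its component, and to $\xi(w)$ the class of $Y_2(w)$.

Measured variables of different classes share no noise. Those of the same class on different antidiagonals are at least $N$ antidiagonals apart, so by Step 1 they share no noise either. By (6), $\xi(w)$ and $\xi(w')$ are uncorrelated unless they have the same class and $|w|=|w'|$. This holds whatever the correlations of $\gamma$ may be.

By Lemma 1 and induction, each error variable involves only noises of its own class. The gain at $w$ therefore acts only on $U_2(w)$ and $Y_2(w)$. Also, $\xi(w)$ is uncorrelated with $\tilde x_p(w)$.

By Step 1 again, $P_L(z)$ shares no noise with the measured variables on antidiagonals up to $|z|$. It is thus independent of its estimate, and

$$
\sigma:=\operatorname{Var}\tilde P_L(z)\ge\operatorname{Var}P_L(z)\ge1. \tag{18}
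$$

**Step 3: The gain.** Let $z\in\Omega$, $w=z+(1,1)$ and $b=a_1a_2/2$. The prediction errors of $U_2(w)$ and $Y_2(w)$ both equal $b\tilde P_L(z)$, up to separate noise terms of variance $1+a_1^2$. By (6) and (18),

$$
\operatorname{Var}\nu(w)\le\frac{b^2\sigma+2+a_1^2}{\varrho(w)}.
$$

By (3), the normalized gain on $U_2(w)$ satisfies

$$
\theta(w)=\frac{b^2\sigma}{\operatorname{Var}\nu(w)}\ge\theta_0:=\frac{\varrho_0b^2}{b^2+2+a_1^2}.
$$

The constant $\theta_0$ does not depend on $L$. The update destroys the cancellation of Step 1 and leaves

$$
\tilde P_0(z+(2,1))=a_2b\,\theta(w)\,\tilde P_L(z)+(\text{noises on antidiagonals after }|z|). \tag{19}
$$

**Step 4: Growth.** Fix $z_*\in\Omega$, and let $\eta_*$ be the noise of $P_0(z_*)$. We follow its coefficient in the errors $\tilde P_0$.

The transfer from $\tilde P_0$ to $\tilde P_L$ has nonnegative coefficients with sum

$$
\sum_{r\text{ even}}\binom Lr a_1^{L-r}a_2^r\ge\tfrac12(a_1+a_2)^L.
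$$

Fix $\lambda<\lambda_1<a_1+a_2$, and choose $L$ so large that $\tfrac12a_2b\theta_0(a_1+a_2)^L\ge\lambda_1^N$. By (19), the coefficients of $\eta_*$ in $\tilde P_0$ on the antidiagonal $|z_*|+qN$ are nonnegative and sum to at least $\lambda_1^{qN}$. They occupy at most $qN+1$ sites.

The variable $\eta_*$ has unit variance and is uncorrelated with all other coordinates of $\eta$ and with $\xi$. Hence

$$
E_{|z_*|+qN}\ge\frac{\lambda_1^{2qN}}{(qN+1)^2}.
$$

Letting $|z_*|$ range over $2,\dots,N+1$ covers all $\tau\ge2$. Since $E_0=E_1=n$, this proves 2). ∎

**Remark 4.** With its constants $\overline a_\iota$ read as norm bounds, the bound of [1, Theorem 3] grows per antidiagonal by the factor $(1+g)a_1^2+(1+g^{-1})a_2^2$, where $g>0$ is free. The minimum over $g$ is $(a_1+a_2)^2$, so part 1) restates that rate. Part 2) shows that the rate cannot be lowered in terms of $a_1,a_2$, even if boundedness of $X$ is strengthened to finite memory. The state dimension grows as $\lambda\to a_1+a_2$. When the sensor never transmits, the same plant has the bounded error $\Xi_u=X$.

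### B. Dependence on the activation probability

A set $\mathcal S\subseteq[0,1]$ is an *effective $F_\sigma$ set* if

$$
[0,1]\setminus\mathcal S=\bigcap_{r\ge1}O_r,\qquad O_r=[0,1]\cap\bigcup_{l\ge1}I_{r,l}, \tag{20}
$$

where the $I_{r,l}$ are possibly empty open intervals with rational endpoints, computable from $(r,l)$.

**Theorem 3.** Let $M=1$. A set $\mathcal S\subseteq[0,1]$ is the boundedness set of a rational finite-memory plant if and only if it is an effective $F_\sigma$ set that contains $[0,\varrho_0]$ for some $\varrho_0>0$. The plant can be computed from a description (20) and a rational such $\varrho_0$.

*Proof. Necessity:* Clearly $0\in\mathcal B$. For $\varrho>0$, Lemma 1 and Remark 3 give

$$
\mathcal E\{\|\bar K\nu\|^2\}=\operatorname{tr}\big(\Xi_pC^{\mathrm T}\mathcal E\{\nu\nu^{\mathrm T}\}^{-1}C\Xi_p\big)\le\varrho\|C\|^2(\operatorname{tr}\Xi_p)^2.
$$

The prediction $\hat x_p(z)$ is the convolution of the earlier corrections $\bar K\nu$ with the finitely supported impulse response of the plant. Thus $\varepsilon(z)=(\operatorname{tr}\Xi_p(z))^{1/2}$ satisfies

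$$
\varepsilon(z)\le c_1+c_2\sqrt\varrho\max_{w\in\Omega,\ |w|<|z|}\varepsilon(w)^2,
$$

where $c_1,c_2$ depend only on the plant and an empty maximum is zero. If $4c_1c_2\sqrt\varrho\le1$, induction gives $\varepsilon\le2c_1$. So $\mathcal B$ contains a neighborhood of zero.

The activations at sites differing by $(1,-1)$ have covariance $p^3-p^4$. By Lemma 1, $\operatorname{tr}\Xi_u(z)$ is therefore a rational function of $p=\sqrt{1-\varrho}$ over $\mathbb Q$. It is computable from $z$ and has no pole for $0\le p<1$. Whether it exceeds $r$ throughout a given rational interval of positive values of $\varrho$ is decidable. Hence the relatively open sets

$$
O_r=\{\varrho\in(0,1]:\operatorname{tr}\Xi_u(z)>r\text{ for some }z\}
$$

have the form (20). Their intersection is the complement of $\mathcal B$.

*Sufficiency:* We construct a recursion (12) that is bounded exactly for $\varrho\in\mathcal S$.

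**Step 1: Polynomials.** This step is an effective form of the classical description of the sets on which a sequence of continuous functions is bounded. Replacing $O_r$ by $O_1\cap\dots\cap O_r$, we may assume that these sets decrease. Define

$$
\psi_k(\varrho)=\sum_{r=1}^k\min\Big\{1,\ k\max_{l\le k}\operatorname{dist}(\varrho,\mathbb R\setminus I_{r,l})\Big\}.
$$

As $k\to\infty$, this increases to the number of indices $r$ with $\varrho\in O_r$. That number is finite exactly when $\varrho\in\mathcal S$.

The function $\psi_k$ is $k^2$-Lipschitz. Its Bernstein polynomial of degree $q=k^4$ is therefore within $k^2/(2\sqrt q)=1/2$ of it. Rounding the coefficients down gives

$$
\Pi_k(\varrho)=\sum_{a=0}^q\Big\lfloor\binom qa\psi_k(a/q)\Big\rfloor\varrho^a(1-\varrho)^{q-a},
$$

and changes the value by at most $\sum_a\varrho^a(1-\varrho)^{q-a}\le1$. Thus $\sup_k\Pi_k(\varrho)<\infty$ exactly when $\varrho\in\mathcal S$.

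**Step 2: A register program.** Consider registers $u,y$, initially zero, and the instructions

$$
u\leftarrow1,\qquad u\leftarrow\varrho u,\qquad u\leftarrow(1-\varrho)u,\qquad y\leftarrow y+u,\qquad y\leftarrow0,\qquad\text{skip}.
$$

For $k=1,2,\dots$, reset $y$, form each monomial of $\Pi_k$ in $u$, and add it to $y$ as many times as its coefficient prescribes. Then $u\in[0,1]$ and $y\ge0$ throughout, and $\sup y=\sup_k\Pi_k(\varrho)$.

This instruction sequence is computable and does not depend on $\varrho$. Hence there is a nonhalting one-tape Turing machine, with control states labeled by instructions, whose run from the blank tape produces the sequence interspersed with skips. Its initial state is labeled skip.

**Step 3: A polynomial recursion.** We use the standard cellular simulation of a Turing machine (cf. [12]). The site $(\tau+c,\tau-c)$ holds the content of tape cell $c$ at time $\tau$, including the control state if the head is there. A site $(a,b)$ with $a+b$ odd holds the ordered pair of the contents of its two predecessors.

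The predecessors of $(\tau+1+c,\tau+1-c)$ then hold the cells $(c-1,c)$ and $(c,c+1)$ at time $\tau$, which determine its content. Identify an empty cell without the head, and a pair of such cells, with a single blank symbol. This defines one local rule on a finite alphabet, under which two blanks give a blank. The head stays in $|c|\le\tau$, so all sites outside $\mathbb N^2$ are blank.

A site whose symbol contains the head also stores $(\varrho,u,y)$. It copies these registers from the first predecessor that contains the head. If $a+b$ is even, it then applies the instruction of its control state. All other sites store $(0,0,0)$.

Encode the nonblank symbols by unit vectors and the blank by zero. Append the registers, with $y$ last. The indicator $\mathbf 1_\alpha$ of each symbol $\alpha$ is then an affine function of the code, and the rule takes the form

$$
F(s',s'')=\sum_{\alpha,\beta}\mathbf 1_\alpha(s')\,\mathbf 1_\beta(s'')\,F_{\alpha\beta}(s',s'').
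$$

Each $F_{\alpha\beta}$ is an integer polynomial map of the registers, of total degree at most one in $y',y''$. It is zero for two blanks and for pairs that never occur. The seed consists of the initial symbol and the registers $(\varrho,0,0)$.

Assumption 2 holds, and $s$ is bounded exactly when $\varrho\in\mathcal S$. Apply Theorem 1. Part 2), together with $0\in\mathcal B$, gives $\mathcal S\subseteq\mathcal B$. If $\varrho\notin\mathcal S$, then $\varrho>\varrho_0$, and part 3) gives $\varrho\notin\mathcal B$. ∎

**Remark 5.** The boundedness set can be the union of $[0,1/4]$ with finitely many rational intervals, with the middle-thirds Cantor set, or with the rationals in $[0,1]$. It can also be $[0,1)$, so that the filter diverges only when the sensor never runs out of energy. These examples are compatible with the one-site statement [1, Theorem 4]. They show that it does not extend to a change of the harvest distribution, which also changes the prediction covariances.

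Recall that $\Sigma^0_2$ is the class of problems of the form "there is $r$ such that, for all $l$, a decidable condition holds." Its complete problems are strictly harder than the halting problem.

**Corollary 1.** Let $M=1$.

1) Deciding whether a given rational finite-memory plant has bounded error at $\varrho=1$ is $\Sigma^0_2$-complete.

2) There is one rational finite-memory plant for which deciding boundedness at a given rational $\varrho$ is $\Sigma^0_2$-complete.

*Proof.* Both problems ask whether some integer $r$ satisfies $\operatorname{tr}\Xi_u(z)\le r$ for all $z$, and each such inequality is decidable. Let $\mathcal W_e$, $e\in\mathbb N$, be the set enumerated by the $e$-th Turing machine. Deciding whether $\mathcal W_e$ is finite is $\Sigma^0_2$-complete [13].

For 1), let $O_r=(1/2,1]$ if $\mathcal W_e$ has at least $r$ elements, and let $O_r$ be empty otherwise. These sets have a description (20) computable from $e$. Theorem 3 yields a plant for which $1\in\mathcal B$ exactly when $\mathcal W_e$ is finite.

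For 2), put $q_e=1-2^{-e-1}$. Let $O_r$ be the union of the open intervals with center $q_e$ and radius $2^{-e-4}/r$, over all $e$ for which $\mathcal W_e$ has at least $r$ elements. Intervals with different $e$ are disjoint, so $\bigcap_rO_r=\{q_e:\mathcal W_e\text{ is infinite}\}$. Apply Theorem 3 to the complement of this set. ∎

## V. Illustrative Example

Take a unit battery and

$$
A_1=\begin{bmatrix}0&0&1\\0&0&0\\0&-2&0\end{bmatrix},\qquad A_2=\begin{bmatrix}0&0&0\\0&0&1\\2&0&0\end{bmatrix},\qquad C=\begin{bmatrix}1&0&0\end{bmatrix}.
$$

Here $(s_1A_1+s_2A_2)^3=0$. The pair is a version of the classical nilpotent matrix space that cannot be triangularized (see [14]). We show that

$$
\mathcal B=[0,\varrho_c],\qquad \varrho_c=\frac{11}{72+16\sqrt{15}}\approx0.082. \tag{21}
$$

Let $\varrho>0$. The variables $x_3(i,j)$, $x_1(i,j+1)$ and $x_2(i+1,j)$ with a fixed value of $i-j$ form a chain, and different chains share no process noise. The three components at one site lie in different chains, as do the measured variables on one antidiagonal. By Lemma 1, $\xi$ is white and the gain acts only on $x_1$.

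For $z\in\Omega$, let $u=1+\operatorname{Var}\tilde x_3(z)$. This is the prediction error variance of $x_1(z+e_2)$. With $r=\operatorname{Var}\xi(z+e_2)$, the normalized gain there is $u/(u+r)$. Hence

$$
\tilde x_3(z+(1,1))=2(\eta_1-\eta_2)+\eta_3-\frac{2u}{u+r}\big(\tilde x_3(z)+\eta_1+\xi\big),
$$

where $\eta_1,\eta_2,\eta_3$ are the next three process noises of the chain. The next value of $u$ is therefore

$$
\Phi_r(u)=10+\frac{4u(u-2)}{u+r},\qquad\text{and}\qquad \Phi_r(u)-u=\frac{3u^2-(r-2)u+10r}{u+r}. \tag{22}
$$

For $u\ge2$, this map is increasing in $u$ and nonincreasing in $r$.

At the first site of a chain in $\Omega$, the state variance of $x_3$ is $9$ on the main diagonal and $13$ elsewhere, and the error variance is no larger. At all later sites the state variance is $9$. Thus each chain starts with $2\le u\le14$ and uses $r=11/\varrho-10\ge1$, except that the first step may use a larger $r$.

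The inequality $\varrho\le\varrho_c$ is equivalent to $r\ge62+16\sqrt{15}$. For $r\ge1$, this is equivalent to $(r-2)^2\ge120r$. In that case $u_*=(r-2)/6>14$ satisfies $\Phi_r(u_*)\le u_*$. Every chain then stays below $u_*$, and $\Xi_u$ is bounded.

If $\varrho>\varrho_c$, the quadratic in (22) is positive everywhere. On the main diagonal $u$ then increases to infinity, and the ratio of successive values tends to $4$. This proves (21).

For $\varrho=1$, the first values are as follows.

| $i$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\operatorname{Var}x_3(i,i)$ | 9 | 9 | 9 | 9 |
| $\operatorname{Var}\tilde x_3(i,i)$ | 9 | 38.1 | 153.7 | 615.7 |

## VI. Conclusion

Limits have been established for the performance analysis of the 2-D minimum-variance recursive filter under energy harvesting. The exponent of the covariance bound of [1] is sharp on shift-invariant finite-memory plants, for every battery capacity. For a unit battery and rational finite-memory plants, the boundedness sets are exactly the effective $F_\sigma$ sets containing a neighborhood of zero. Consequently, there is neither a general threshold theorem nor an algorithmic test for boundedness.

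These results concern gains chosen to minimize the error one site at a time, and the zero gain has bounded error on all the plants constructed here. Two questions remain open: 1) the smallest state dimension at which boundedness becomes undecidable, and 2) the characterization of boundedness sets for larger batteries.
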